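\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wbar}{\overline{\bw}}
\newcommand{\what}{\widehat{\bw}}
\newcommand{\cT}{\mathcal{T}^\ast}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pE}{\widetilde{\mathrm{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\Nb}{Nb}
\DeclareMathOperator{\dist}{dist}

\title{Solving Hybrid Factored MDPs without the Curse of Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

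\begin{document}
\maketitle

\begin{abstract}
Approximate linear programming fits a linear value function to a
factored Markov decision process (MDP), with an error proportional to
that of the best possible fit. The standard ways of obtaining this
guarantee take time exponential in the treewidth of the problem or
require knowledge of an optimal policy. We show that a linear program
of polynomial size, which enforces only local consistency, avoids both
requirements in three common action models. If the action variables do
not interact within a time step, or if every action changes a default
model locally, the program attains the classical bound up to a constant
factor on every network of bounded degree, including expanders. If the
action variables interact along a planar graph or a graph of bounded
treewidth, the error per component is of the order of the square root
of the best error per component, plus an arbitrarily small constant.
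The results hold for discrete and continuous variables and come with
policies whose loss is bounded in every state. Unless
$\mathrm{NP}=\mathrm{RP}$, the square root is optimal up to logarithmic
factors among solvers that return feasible weights, and the exponent of
the horizon in our policy bound is optimal among all efficient policies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many control problems concern a large network whose components each
interact with a few others. Factored Markov decision processes (MDPs)
describe such problems compactly (Boutilier et al., 1995). Approximate
linear programming (Schweitzer \& Seidmann, 1985) is a standard way of
solving them, and Kveton, Hauskrecht, and Guestrin (2006) extended it to
discrete and continuous state and action variables under the name
\emph{hybrid approximate linear programming (HALP)}. The appeal of the
method is its error bound. If some combination of the basis functions is
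within $\eps$ of the optimal value function, then the solution of the
linear program (LP) has error at most $2\eps/(1-\gamma)$, where $\gamma$
is the discount factor (de Farias \& Van Roy, 2003).

Unfortunately, this LP has a constraint for every state-action pair.
Variable elimination satisfies the constraints in time exponential in
the treewidth of the network, and the treewidth of a sparse network can
be linear in its size. Kveton et al.\ (2006) called this obstacle the
\emph{curse of treewidth}. The known ways around it give up the error
bound, or retain it under assumptions that are hard to meet
(Section~\ref{sec:prior}).

The contribution of this work is to show that the bound does not require
small treewidth. We start from a simple observation. Upper bounds on a
general sum of local functions are hard to certify. But the bound of de
Farias and Van Roy needs a certificate for only one function, the
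Bellman residual of the best approximation, and this function is
\emph{nearly constant}. We prove two inequalities which say that local
certificates are nearly exact for nearly constant functions, whatever
the global shape of the network (Section~\ref{sec:flat}).

These inequalities have several consequences. First, if the action
variables do not interact within a time step, an LP of linear size has
error $O(\eps/(1-\gamma))$. The constant depends only on the degeneracy
of the network. It does not depend on the treewidth, the number of
variables, their domains, or the strength of their interactions
(Section~\ref{sec:independent}). Second, an LP of polynomial size gives
the same type of bound on networks of bounded degree when one action is
chosen from many actions with local effects
(Section~\ref{sec:default}). Third, if the action variables do interact,
it suffices that \emph{their} graph can be cut into small pieces. The
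state variables may form any network of bounded degree, and the price is
a square root in the bound (Section~\ref{sec:coupled}). Finally, we show
that this price is essentially unavoidable for solvers that return
feasible weights (Section~\ref{sec:lower}).

All proofs are collected in Appendix~\ref{sec:proofs}. We use the
following notation. Bold capital letters denote sets of variables and
bold small letters their values. The restriction of $\bx$ to a set of
variables $S$ is $\bx_S$. The \emph{oscillation} of a function on a
finite set is $\osc(g)=\max g-\min g$, and $\osc_i(g)$ is the largest
change of $g$ caused by changing the $i$-th variable alone. In a graph,
$\Nb(S)$ is the set $S$ together with its neighbors.

\section{Hybrid Factored MDPs}
\label{sec:model}

\subsection{The Model and Its Linear Program}

A \emph{hybrid factored MDP} has state variables
$\mathbf{X}=\{X_1,\dots,X_n\}$, action variables $\mathbf{A}$, a
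transition model $P(\bx'\mid\bx,\ba)$, a reward function $R(\bx,\ba)$,
and a discount factor $\gamma\in[0,1)$. Every variable ranges over a
finite set or over $[0,1]$. We assume that $R$ is continuous and $P$ is
weakly continuous. The optimal value function $V^\ast$ is the fixed
point of the Bellman operator:
\begin{align*}
  \cT V(\bx)=\sup_\ba\left[R(\bx,\ba)+
  \gamma\E_{P(\bx'\mid\bx,\ba)}[V(\bx')]\right],
\end{align*}
which is monotone and a $\gamma$-contraction in the max-norm. The value
function of a policy $u$ is $V^u$.

We approximate $V^\ast$ by $V^\bw=\sum_i w_if_i$, where the $f_i$ are
given basis functions and $f_0\equiv1$. The approximation errors are:
\begin{align*}
  \eps(\bw)=\|V^\ast-V^\bw\|_\infty
  \qquad\text{and}\qquad
  \eps^\ast=\min_\bw\eps(\bw).
\end{align*}
Let $Q^\bw(\bx,\ba)=R(\bx,\ba)+\gamma\E_{P(\bx'\mid\bx,\ba)}[V^\bw(\bx')]$.
The \emph{violation magnitude} of the constraint $(\bx,\ba)$ is
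$\tau^\bw(\bx,\ba)=Q^\bw(\bx,\ba)-V^\bw(\bx)$. We use the factored
structure only through a given decomposition:
\begin{align}
  \tau^\bw(\bx,\ba)=\sum_{c=1}^N\tau_c^\bw(\bx,\ba)
  \label{eq:terms}
\end{align}
into \emph{terms}, each of which is affine in $\bw$ and depends on at
most $k$ variables. For a dynamic Bayesian network, the terms come from
the local rewards, the basis functions, and their backprojections
$\E_{P(\bx'\mid\bx,\ba)}[f_i(\bx')]$. The weight $w_0$ occurs only in
the term $-(1-\gamma)w_0$, which has no variables. Every action variable
is assumed to occur in some term.

The \emph{cost network} of a sum of functions is the graph that joins
two variables if some summand depends on both. The \emph{coordination
graph} is the restriction of the cost network of
Equation~\ref{eq:terms} to the action variables (Guestrin et al., 2002).

Given a probability distribution $\psi$ over states, the HALP
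formulation is:
\begin{align}
  \text{minimize}_\bw\quad&\E_\psi[V^\bw]\label{eq:halp}\\
  \text{subject to:}\quad&\tau^\bw(\bx,\ba)\le0
  \quad\forall\ \bx,\ba.\nonumber
\end{align}
A feasible $\bw$ satisfies $V^\bw\ge\cT V^\bw\ge V^\ast$. Therefore, its
$\psi$-weighted $\mathcal{L}_1$ error is
$\|V^\ast-V^\bw\|_{1,\psi}=\E_\psi[V^\bw]-\E_\psi[V^\ast]$. The following
result is our benchmark.

\begin{theorem}[de Farias \& Van Roy, 2003; Kveton et al., 2006]
\label{thm:classical}
Every optimal solution $\widetilde\bw$ of (\ref{eq:halp}) satisfies
$\|V^\ast-V^{\widetilde\bw}\|_{1,\psi}\le2\eps^\ast/(1-\gamma)$.
\end{theorem}

As in the $\eps$-HALP method of Kveton et al.\ (2006), we evaluate
constraints on a grid and leave the dynamics continuous. Every
continuous variable has grid spacing $h$, and every variable has at most
$q$ grid values. The grid points nearest to $\bx$ and $\ba$ are
$\bar\bx$ and $\bar\ba$. We assume known max-norm Lipschitz constants in
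the continuous variables and set:
\begin{align*}
  K(\bw)=K_R+\sum_{i\ge1}K_i|w_i|,
\end{align*}
where $K_R$ is the constant of $R$, and $K_i$ is the sum of the
constants of $f_i$ and its backprojection. Rounding any set of variables
to the grid changes $\tau^\bw$ and $Q^\bw$ by at most $hK(\bw)$. In
discrete problems, $K\equiv0$. The tables of the terms on the grid are
part of the input. From now on, $\max$, $\min$, and $\osc$ over states
and actions refer to the grid.

\subsection{Satisfying the Constraint Space}
\label{sec:prior}

\noindent{\bf Variable elimination:} The constraints on the grid can be
rewritten compactly (Guestrin et al., 2003) or generated by cutting
planes (Schuurmans \& Patrascu, 2002). Both methods are exponential in
the treewidth of the cost network. The learning algorithm of Deng et
al.\ (2022) inherits this restriction.

\medskip\noindent{\bf Outer approximations:} Sampling constraints
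approximately preserves Theorem~\ref{thm:classical} if the sampling
distribution is derived from an optimal policy (de Farias \& Van Roy,
2004). The Markov chain oracle of Kveton et al.\ (2006) has no
polynomial convergence guarantee. Lakshminarayanan et al.\ (2018) and
Shariff and Szepesv\'ari (2020) obtain bounds from a set of states whose
features generate all other features by nonnegative combinations. For
the basis $1,x_1,\dots,x_n$ on binary variables, such a set contains all
$2^n$ states.

\medskip\noindent{\bf Inner approximations:} Our work is closest to
methods that replace the global constraint by local ones. These include
the approximately factored dual of Guestrin (2003), the LPs of Forsell
and Sabbadin (2006) for graph-based MDPs, and the partitioned LP of
Kveton and Hauskrecht (2008). The last paper proves
Theorem~\ref{thm:classical} with an additional penalty for partitioning.
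The penalty is not bounded in terms of $\eps^\ast$, and the authors ask
for a tight bound. Our LP belongs to this family and uses the standard
local consistency relaxation (Wainwright \& Jordan, 2008). What is new
is the proof that its penalty is controlled by the approximation error.

\medskip\noindent{\bf Other methods:} Factored value iteration (Szita
\& L\H{o}rincz, 2008) avoids treewidth. However, its error is measured
against a normalized projection, which need not reproduce the functions
in the span of the basis. For unstructured features, planning is hard
even when the optimal value function is exactly linear (Kane et al.,
2022).

\section{Local HALP}
\label{sec:local}

The violation magnitude $\tau^\bw$ is far from constant even if
$V^\bw=V^\ast$, because bad actions have slack. It becomes constant only
after maximization over actions. Hence, we eliminate the action
variables first and relax the remaining problem afterwards.

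\subsection{Elimination of Action Variables}

Fix a partition of the action variables into \emph{blocks}. A term is
\emph{cut} if its action variables meet more than one block. We arrange
the terms into \emph{groups}. For every block, the terms whose action
variables form a nonempty subset of the block make up one group. Each
remaining term, which is either cut or free of actions, is a group by
itself.

Let $\phi_b^\bw$ be the sum of the terms in the group $b$, and let $S_b$
be the set of its state variables. Let $\ba_b$ be an assignment to its
action variables, which for the group of a block means the entire block.
We define:
\begin{align*}
  g_b^\bw(\bx)=\max_{\ba_b}\phi_b^\bw(\bx,\ba_b)
  \qquad\text{and}\qquad
  g^\bw=\sum_bg_b^\bw.
\end{align*}
The cost network of $g^\bw$ is called the \emph{state network}. The
function $g^\bw$ approximates the Bellman residual $\cT V^\bw-V^\bw$.
The errors due to the basis, the partition, and the grid are collected
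in:
\begin{align}
  \xi(\bw)=4\eps(\bw)+\Gamma(\bw)+2hK(\bw),
  \qquad\text{where}\quad
  \Gamma(\bw)=\sum_{c\text{ cut}}\osc(\tau_c^\bw).
  \label{eq:xi}
\end{align}

\subsection{Certificates}

\begin{definition}
\label{def:loc}
Let $g=\sum_bg_b$ be a function on a finite product space, where $g_b$
depends on the \emph{scope} $S_b$. A \emph{face} is a subset of a scope.
A family $\mu$ of distributions $\mu_S$, one on the assignments to each
face $S$, is \emph{locally consistent} if $\mu_T$ is the marginal of
$\mu_S$ whenever $T\subseteq S$. The \emph{local bound} of $g$ is:
\begin{align*}
  \loc(g)=\max_\mu\sum_b\E_{\mu_{S_b}}[g_b],
\end{align*}
where the maximum is over all locally consistent families.
\end{definition}

\noindent Point masses show that $\loc(g)\ge\max g$. By LP duality:
\begin{align}
  \loc(g)=\min_\theta\sum_b\max_{\bx_{S_b}}
  \Big[g_b(\bx)+\sum_{S\subseteq S_b}\theta_{b,S}(\bx_S)\Big],
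  \label{eq:dual}
\end{align}
where the multipliers of the marginal constraints are restricted by
$\sum_{b:S\subseteq S_b}\theta_{b,S}\equiv0$ for every face $S$.

\begin{definition}
A \emph{certificate} is a finite convex polyhedral function $\Phi(\bw)$
such that $\Phi(\bw)\ge\max g^\bw$ and
$\Phi(\bw+t\be_0)=\Phi(\bw)-(1-\gamma)t$, where $\be_0$ is the unit
vector of the weight $w_0$. Its \emph{solution} $\what$ minimizes
$\E_\psi[V^\bw]$ subject to:
\begin{align}
  \Phi(\bw)+hK(\bw)\le0.
  \label{eq:constraint}
\end{align}
\end{definition}

\noindent \emph{Local HALP} uses the certificate
$\Phi(\bw)=\loc(g^\bw)$. By Equation~\ref{eq:dual}, it is the program:
\begin{align}
  \text{minimize}_{\bw,\theta,t}\quad&\E_\psi[V^\bw]\label{eq:local}\\
  \text{subject to:}\quad
  &\phi_b^\bw(\bx,\ba_b)+\sum_{S\subseteq S_b}\theta_{b,S}(\bx_S)\le t_b
  &&\forall\ b,\bx_{S_b},\ba_b;\nonumber\\
  &\sum_{b:S\subseteq S_b}\theta_{b,S}(\bx_S)=0
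  &&\forall\ S,\bx_S;\nonumber\\
  &\sum_bt_b+hK(\bw)\le0.\nonumber
\end{align}
The absolute values in $K(\bw)$ are linearized as usual. A group with
$v$ variables contributes $O((q+1)^v)$ LP variables and constraints, so
the treewidth plays no role in the size of the program.

\subsection{Policies}

A small $\psi$-weighted error does not imply a good greedy policy,
because the policy may visit states that $\psi$ neglects. Following an
idea of Shariff and Szepesv\'ari (2020), we instead solve an LP in every
visited state and read the action from its dual. In the state $\bx$, we
solve:
\begin{align}
  \text{minimize}_{\bw,v}\quad&V^\bw(\bar\bx)+hK(\bw)+\sum_bv_b
  \label{eq:policy}\\
  \text{subject to:}\quad&\Phi(\bw)+hK(\bw)\le0;\nonumber\\
  &\phi_b^\bw(\bar\bx,\ba_b)\le v_b\quad\forall\ b,\ba_b.\nonumber
\end{align}
For every group $b$, optimal multipliers of the last constraints form a
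distribution $\sigma_b$ over $\ba_b$. The policy $u$ draws the actions
of every block from the distribution of its group.

\begin{definition}
A certificate is \emph{$\eta$-accurate} if its solution $\what$ is
feasible in the complete HALP formulation (\ref{eq:halp}) and:
\begin{align*}
  \|V^\ast-V^{\what}\|_{1,\psi}\le\frac{\eta}{1-\gamma},
  \qquad
  \|V^\ast-V^u\|_\infty\le\frac{\eta}{(1-\gamma)^2}.
\end{align*}
\end{definition}

\begin{proposition}
\label{prop:reduction}
For every vector $\bw$, we have $\osc(g^\bw)\le\xi(\bw)$, and every
certificate $\Phi$ is $\eta$-accurate for:
\begin{align*}
  \eta=\xi(\bw)+\Phi(\bw)-\max g^\bw.
\end{align*}
\end{proposition}

\noindent The vector $\bw$ is used only in the analysis. Therefore, a
certificate may be poor for most weights. It needs to be tight only at a
good approximation of $V^\ast$, and there $g^\bw$ is nearly constant.

\section{Nearly Constant Cost Networks}
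\label{sec:flat}

In this section, $g=\sum_bg_b$ is an arbitrary function as in
Definition~\ref{def:loc}. Note that a small $\osc(g)$ does not make the
summands small, since they may cancel. We show that the local bound
accounts for most of this cancellation. None of our constants depends on
the domains of the variables, which allows for arbitrarily fine grids.

\subsection{Small Scopes}

The \emph{degeneracy} of a graph is the least $D$ such that, in some
order of the vertices, every vertex has at most $D$ earlier neighbors.
It is at most the treewidth, at most the maximum degree, and at most 5
for planar graphs.

\begin{proposition}
\label{prop:linear}
The inequality:
\begin{align*}
  \loc(g)-\min g\le C\osc(g)
\end{align*}
holds in each of the following cases.
\begin{itemize}
\item[(a)] The scopes have at most $s$ variables, the cost network has
degeneracy $D$, and $C=(6(D+1))^s$.
\item[(b)] The cost network has maximum degree at most $d$, its
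neighborhoods $\Nb(\{i\})$ are added as scopes of zero summands, and
$C=d^2+1$.
\end{itemize}
\end{proposition}

\noindent For binary variables and bounded degree, this result is close
to the fact that the coefficients of a sparse polynomial are controlled
by its range (H{\aa}stad, 2000; Barak et al., 2015). Those arguments use
the Fourier expansion on the cube. Ours sample from $\mu$ on parts of
the network, which removes the dependence on the domains.

\subsection{Large Scopes}

Large blocks of action variables produce large scopes, and the constant
$C$ grows with them. The next inequality does not depend on the sizes of
the scopes except through the total sensitivity of the summands.

\begin{proposition}
\label{prop:sqrt}
Let every variable belong to at most $\Delta$ scopes. Then:
\begin{align*}
  \loc(g)-\min g\le2\sqrt{2^\Delta\,I\,\osc(g)},
\end{align*}
where $I=\sum_b\sum_{i\in S_b}\osc_i(g_b)$.
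\end{proposition}

\noindent The proof compares two random assignments. One overwrites a
few intersections of an odd number of scopes by samples from $\mu$, and
the other does the same for an even number. Every scope sees the same
process in both assignments, except when the scope itself is selected.
The odd and even intersections are those of the cluster variation method
(Kikuchi, 1951). It is also known that locally consistent families
extend to signed measures (Abramsky \& Brandenburger, 2011). We need an
approximate extension whose total mass does not grow with the network.

\begin{example}
\label{ex:orientation}
Take a graph with $m$ vertices. For every edge, introduce a variable
whose value is one of its two endpoints. Let $g_v$ indicate that all
edges at the vertex $v$ have the value $v$, and let $g=\sum_vg_v$. Then
$\max g$ is the independence number of the graph. For a random
$d$-regular graph, this number is $O(m\log d/d)$, and $I=md$. On the
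other hand, $\loc(g)\ge m/2$, because every vertex may receive all or
none of its edges with equal probability. Hence, the constant in
Proposition~\ref{prop:linear}(a) must grow with $d$, and
Proposition~\ref{prop:sqrt} is tight up to a factor of
$O(\sqrt{\log d})$.
\end{example}

\section{Error Bounds}
\label{sec:bounds}

Some restriction on actions is needed. Without one, even an MDP with a
single state encodes an arbitrary constraint optimization problem. We
consider three action models and bound the treewidth of the state
network in none of them.

\subsection{Independent Actions}
\label{sec:independent}

We say that the actions are \emph{independent} if every term contains at
most one action variable. In this case, every action variable is its own
block and no term is cut.

\begin{example}
\label{ex:independent}
Consider a network of computers in which failures spread along
connections and every computer can be rebooted at a cost. The variable
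$X_i'$ depends on $X_i$, the states of its neighbors, and the action
$A_i$. With univariate basis functions, the actions are independent.

Now suppose that only one randomly chosen component moves in each step,
as in uniformized models of epidemics and queueing networks. Then every
backprojection is a sum over the moving component. If each move is
controlled by one action variable, the actions are independent for
\emph{any} local basis functions. In both cases, the components may
influence each other arbitrarily strongly over time.
\end{example}

\begin{theorem}
\label{thm:independent}
Let the actions be independent, let $|S_b|\le s$ for all groups, and let
the state network have degeneracy $D$. Then local HALP is
$\eta$-accurate for:
\begin{align*}
  \eta=C\inf_\bw\left[4\eps(\bw)+2hK(\bw)\right],
\end{align*}
where $C=(6(D+1))^s$. Apart from the weights, the LP has
$O(N(q+1)^{s+1})$ variables and constraints. If the state network has
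maximum degree $d$, then adding its neighborhoods as scopes yields
$C=d^2+1$ at the cost of $O(n(q+1)^{d+1})$ further variables and
constraints.
\end{theorem}

\noindent Since every scope is a clique, $s\le D+1$. So on every family
of bounded degeneracy, an LP of linear size recovers
Theorem~\ref{thm:classical} up to a constant factor. In hybrid problems,
the grid error is proportional to $h$ and the running time is polynomial
in $1/h$.

In a discrete problem with $\eps^\ast=0$, the value of $C$ does not
matter. For fixed $s$ and positive $\psi$, we then compute $V^\ast$ and
an optimal policy in polynomial time on \emph{every} network. Such
problems exist for any dynamics with independent actions. Indeed, for
any $\bw$, replacing the reward $R$ by the factored reward $R-g^\bw$
makes $V^\bw$ optimal.

\subsection{Actions with Local Effects}
\label{sec:default}

In the \emph{default model} of Koller and Parr (2000), a single action
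is chosen from a finite set $\mathcal{A}$, and it changes the default
dynamics and rewards in a few places. Consequently:
\begin{align}
  \tau^\bw(\bx,a)=G^\bw(\bx)+H_a^\bw(\bx),
  \label{eq:default}
\end{align}
where $G^\bw$ is a sum of terms without actions, and $H_a^\bw$ is affine
in $\bw$ and depends on a small set $S_a$ of state variables. The
discrete and continuous network administration problems of Kveton et
al.\ (2006) have this form.

We treat $H$ as one group, so that $g^\bw=G^\bw+\max_aH_a^\bw$ and
$\Gamma=0$. This group may involve all state variables. That is harmless
in the last constraints of (\ref{eq:policy}), where the state is fixed,
but we need a different certificate:
\begin{align}
  \Phi(\bw)=\max_{a\in\mathcal{A}}\loc_a(G^\bw+H_a^\bw).
  \label{eq:default certificate}
\end{align}
Here $\loc_a$ is the local bound whose scopes are $\Nb(\{i\})$ for all
$i$ and $S_a\cup\Nb(S_{a'})$ for all $a'\in\mathcal{A}$. Neighborhoods
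are taken in the cost network of $G^\bw$, and every summand is assigned
to a scope that contains its variables. Each $\loc_a$ is represented in
the LP by Equation~\ref{eq:dual}.

\begin{theorem}
\label{thm:default}
Let Equation~\ref{eq:default} hold with $|S_a|\le s$ for some $s\ge1$,
and let the cost network of $G^\bw$ have maximum degree $d$. Then the
certificate (\ref{eq:default certificate}) is $\eta$-accurate for:
\begin{align*}
  \eta=(d^2+2)\inf_\bw\left[4\eps(\bw)+2hK(\bw)\right].
\end{align*}
Apart from the weights, its LP has
$O(|\mathcal{A}|(n+|\mathcal{A}|)(q+1)^{s(d+2)})$ variables and
constraints.
\end{theorem}

\subsection{Coupled Actions}
\label{sec:coupled}

When the action variables interact, we reduce $\Gamma$ by enlarging the
blocks. Proposition~\ref{prop:linear} does not help here, because its
constant can grow faster than $\Gamma$ decreases.
Proposition~\ref{prop:sqrt} yields a bound that is uniform over all
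partitions.

\begin{theorem}
\label{thm:coupled}
Let every state variable occur in at most $\Delta$ terms. Then, for
every partition of the action variables and every $\bw$, local HALP is
$\eta$-accurate for:
\begin{align*}
  \eta=\xi(\bw)+2\sqrt{2^\Delta k\,\Lambda(\bw)\,\xi(\bw)},
\end{align*}
where $\Lambda(\bw)=\sum_c\osc(\tau_c^\bw)$ and $\xi(\bw)$ is given by
Equation~\ref{eq:xi}.
\end{theorem}

\noindent The quantity $\Lambda(\bw)$ is the natural scale of the
problem. For instance, suppose that the basis functions are univariate
and that those of the same variable are merged into one term, as are
their backprojections. Then
$\Lambda(\bw)\le\sum_j\osc(R_j)+2(\sup V^\bw-\inf V^\bw)$, where the
$R_j$ are the local rewards.

Planar graphs and graphs of bounded treewidth exclude a fixed minor, and
hence they have good partitions.

\begin{corollary}
\label{cor:planar}
Let every state and action variable occur in at most $\Delta$ terms, and
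let the coordination graph exclude a fixed minor. For every
$\delta\in(0,1)$, one can find in polynomial time a partition for which
local HALP has $N(q+1)^{O(\delta^{-4})}$ variables and constraints,
apart from the weights. For every $\bw$, this LP is $\eta$-accurate
with:
\begin{align*}
  \frac{\eta}{N}=O\Big(\zeta+\sqrt{\lambda\zeta}+\delta\lambda\Big),
\end{align*}
where $\zeta=(\eps(\bw)+hK(\bw))/N$ is the error per term and
$\lambda=\max_c\osc(\tau_c^\bw)$. The hidden constants depend only on
$k$, $\Delta$, and the excluded minor.
\end{corollary}

\noindent The corollary covers the ring, ring-of-rings, and grid
irrigation networks of Kveton et al.\ (2006). In those examples, one
could also cut the entire cost network into small pieces. The point is
that such a cut is not needed. The bound remains valid after we add
arbitrary dependencies of bounded degree between distant water levels.
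The cost network may then be an expander, in which every partition into
small pieces cuts a constant fraction of the terms.

\section{Lower Bounds}
\label{sec:lower}

In this section, we show that the main features of our bounds are
necessary. A \emph{solver} for a class of problems is a polynomial-time
algorithm that always returns a feasible solution of (\ref{eq:halp}). It
\emph{achieves} $\eta$ if this solution satisfies
$\|V^\ast-V^\bw\|_{1,\psi}\le\eta/(1-\gamma)$.

\begin{theorem}
\label{thm:lower}
Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix $\gamma$. Consider problems
with binary variables, the single basis function $f_0$, and terms of
oscillation at most 1. There is a constant $c>0$ such that the following
statements hold.
\begin{itemize}
\item[(a)] For every sufficiently large $d$, no solver achieves
$\eta=c\,d\,\eps^\ast/\log^4d$ for independent actions and state
networks of maximum degree at most $d$.
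\item[(b)] Let $\omega$ be nondecreasing, with
$\omega(t)=o(\sqrt t/\log^4(1/t))$ as $t\to0$. Then for some $\delta>0$,
no solver achieves $\eta/N=\omega(\eps^\ast/N)+\delta$ when the
coordination graph is a union of disjoint paths.
\item[(c)] When the coordination graph is a path, no solver achieves
$\eta=1/2$ on all problems with $\eps^\ast=0$.
\item[(d)] When the coordination graph is an expander, no solver
achieves $\eta=cN$ on all problems with $\eps^\ast=0$. This holds even
if optimal actions can be computed by a minimum cut.
\end{itemize}
In (b)--(d), $k\le4$ and every variable occurs in a number of terms that
is bounded by an absolute constant.
\end{theorem}

\noindent By part (a), the factor $d^2+1$ in
Theorem~\ref{thm:independent} can be improved at most to a nearly linear
one. The other parts concern Corollary~\ref{cor:planar}. Its square root
is optimal up to logarithmic factors, its running time cannot be
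polynomial in $1/\delta$, and its assumption on the coordination graph
cannot be replaced by efficient action selection.

Theorem~\ref{thm:lower} applies to algorithms that return feasible
weights and thereby certify an upper bound on $V^\ast$. The next result
applies to all algorithms.

\begin{theorem}
\label{thm:horizon}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\kappa>0$ and a polynomial
$p$ be fixed. No randomized policy $u$, computed from the problem and
the current state in time polynomial in the problem size and
$1/(1-\gamma)$, satisfies:
\begin{align*}
  \|V^\ast-V^u\|_\infty\le\frac{p(n)\,\eps^\ast}{(1-\gamma)^{2-\kappa}}
\end{align*}
on all discrete problems with independent actions. This holds even if
$q$, $s$, and the degree of the state network are bounded by absolute
constants.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

Treewidth governs the cost of satisfying the constraints of HALP by
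variable elimination. We showed that it does not govern the cost of
attaining the error bound of HALP. For independent actions and for
actions with local effects, local certificates lose only a constant
factor on sparse networks. For coupled actions, they lose a square root,
and the only global condition concerns the coordination graph.

Several questions remain. First, our bounds start from the unweighted
max-norm error. A version with the Lyapunov weights of de Farias and Van
Roy (2003) would also need a local certificate for the Lyapunov
inequality. Second, the optimal constant for networks of degree $d$ lies
between $d/\log^4d$ and $d^2$, up to constant factors. Finally, we
proved that the square root is necessary only for solvers that return
feasible weights. We do not know whether an algorithm that returns just
a policy can avoid it.

\appendix
\section{Proofs}
\label{sec:proofs}

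\noindent{\bf Proof of Proposition~\ref{prop:reduction}:} We bound the
oscillation, the value error, and the policy loss in turn.

Let $B=\cT V^\bw-V^\bw$. Since $\cT$ is a contraction with the fixed
point $V^\ast$, we have $\|B\|_\infty\le2\eps(\bw)$. Fix a grid state
$\bx$. Maximizing the groups separately can only increase the maximum,
so $g^\bw(\bx)\ge\max_\ba\tau^\bw(\bx,\ba)$. Conversely, combine the
maximizers of the groups of all blocks into one action. This action
attains $g_b^\bw(\bx)$ in all groups except the cut terms, where it
loses at most $\Gamma(\bw)$ in total. Therefore:
\begin{align}
  B(\bx)-hK(\bw)\le\max_\ba\tau^\bw(\bx,\ba)\le g^\bw(\bx)
  \le B(\bx)+\Gamma(\bw).
  \label{eq:sandwich}
\end{align}
It follows that $\osc(g^\bw)\le\xi(\bw)$ and
$\max g^\bw\le2\eps(\bw)+\Gamma(\bw)$.

Any $\bw'$ that satisfies (\ref{eq:constraint}) is feasible in
(\ref{eq:halp}), because for all $\bx$ and $\ba$:
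\begin{align*}
  \tau^{\bw'}(\bx,\ba)\le g^{\bw'}(\bar\bx)+hK(\bw')
  \le\Phi(\bw')+hK(\bw')\le0.
\end{align*}
As in the proof of Theorem~\ref{thm:classical}, we now shift the
constant weight:
\begin{align*}
  \wbar=\bw+\frac{\Phi(\bw)+hK(\bw)}{1-\gamma}\,\be_0.
\end{align*}
The shift changes neither $K$ nor $\Gamma$, and $\wbar$ satisfies
(\ref{eq:constraint}) with equality. By the bound on $\max g^\bw$, we
have $\eps(\bw)+\Phi(\bw)+hK(\bw)\le\eta$. Hence:
\begin{align}
  V^\ast\le V^{\wbar}\le V^\ast+\frac{\eta}{1-\gamma}.
  \label{eq:shift}
\end{align}
The LP that defines $\what$ is feasible and bounded below by
$\E_\psi[V^\ast]$, so its optimum is attained. The value bound follows
from $V^{\what}\ge V^\ast$ and
$\E_\psi[V^{\what}]\le\E_\psi[V^{\wbar}]$.

Finally, fix any state $\bx$. At a feasible point $(\bw',v)$ of
(\ref{eq:policy}), the objective is at least:
\begin{align*}
  \max_\ba Q^{\bw'}(\bar\bx,\ba)+hK(\bw')
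  \ge\cT V^{\bw'}(\bx)\ge V^\ast(\bx).
\end{align*}
We dualize the constraints that contain $v_b$. By strong duality, the
Lagrangian with optimal multipliers is at least $V^\ast(\bx)$ for all
$v$ and all weights that satisfy (\ref{eq:constraint}). Since $v_b$ is
free, the multipliers $\sigma_b$ sum to one. At $\wbar$, we obtain:
\begin{align*}
  V^{\wbar}(\bar\bx)+hK(\bw)+
  \sum_b\E_{\sigma_b}[\phi_b^{\wbar}(\bar\bx,\ba_b)]\ge V^\ast(\bx).
\end{align*}
The action $\ba\sim u(\bx)$ has the marginal $\sigma_b$ in every group
except the cut terms. Replacing $\sigma_b$ by the true marginals costs
at most $\Gamma(\bw)$, and replacing $\bar\bx$ by $\bx$ costs at most
$hK(\bw)$. Thus:
\begin{align*}
  \E_{\ba\sim u(\bx)}[Q^{\wbar}(\bx,\ba)]
  \ge V^\ast(\bx)-\Gamma(\bw)-2hK(\bw)\ge V^\ast(\bx)-\eta.
\end{align*}
Together with Equation~\ref{eq:shift}, this gives:
\begin{align*}
  \E_{\ba\sim u(\bx)}\big[R(\bx,\ba)+
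  \gamma\E_{P(\bx'\mid\bx,\ba)}[V^\ast(\bx')]\big]
  \ge V^\ast(\bx)-\eta-\frac{\gamma\eta}{1-\gamma}
  =V^\ast(\bx)-\frac{\eta}{1-\gamma}.
\end{align*}
The discounted sum of this inequality along the trajectories of $u$
yields $V^u\ge V^\ast-\eta/(1-\gamma)^2$. \qed

\bigskip\noindent{\bf Notation for the local bound:} In the next two
proofs, $\mu$ is an arbitrary locally consistent family,
$\pE[g]=\sum_b\E_{\mu_{S_b}}[g_b]$, and $\bx^0$ is a minimizer of $g$.
The assignment $\bx^W$ agrees with $\bx$ on $W$ and with $\bx^0$
elsewhere. We use the standard anchored decomposition:
\begin{align*}
  g_{[S]}(\bx)=\sum_{T\subseteq S}(-1)^{|S|-|T|}g(\bx^T),
  \qquad
  g(\bx^W)=\sum_{S\subseteq W}g_{[S]}(\bx).
\end{align*}
The function $g_{[S]}$ depends only on $\bx_S$. A summand $g_b$
contributes to it only if $S\subseteq S_b$, so $g_{[S]}=0$ unless $S$ is
a face. We decompose every $g_b$ and use local consistency to obtain:
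\begin{align}
  \pE[g]=g(\bx^0)+\sum_{S\ne\emptyset}m_S,
  \qquad m_S=\E_{\mu_S}[g_{[S]}],
  \label{eq:moments}
\end{align}
where the sum is over faces. This identity holds for any anchor $\bx^0$.
In particular, $\pE$ is a linear functional that does not depend on how
its argument is written as a sum of functions of faces.

\bigskip\noindent{\bf Proof of Proposition~\ref{prop:linear}:} (a) Order
the variables so that each has at most $D$ earlier neighbors, and fix
$r\in\{1,\dots,s\}$. We bound the sum of the positive $m_S$ over the
faces of size $r$.

Select every variable independently with probability $p=1/(D+1)$. Call a
nonempty face $S$ \emph{closed} if all its members are selected and
every selected earlier neighbor of a member belongs to $S$. A face of
size $r$ is closed with probability at least:
\begin{align}
  p^r(1-p)^{Dr}\ge(3(D+1))^{-r}.
  \label{eq:closed}
\end{align}

Now fix the selection. For a selected variable $i$, let $S(i)$ consist
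of $i$ and its selected earlier neighbors. Since faces are cliques, a
closed face with the last member $i$ equals $S(i)$. Moreover, every
nonempty initial segment of a closed face is closed.

Let $\mathcal{F}_r$ be the set of closed faces $S$ of size $r$ with
$m_S>0$. Let $U$ be the union of these faces and all closed faces of
size less than $r$. For every $i\in U$, the set $S(i)\subseteq U$ is a
closed face of size at most $r$, and it belongs to $\mathcal{F}_r$ if
its size is $r$. We call $|S(i)|$ the \emph{depth} of $i$. The members
of $S(i)$, in order, have the depths $1,\dots,|S(i)|$. Every face
$F\subseteq U$ with the last member $i$ is contained in $S(i)$.
Therefore, a face $F\subseteq U$ has members of all depths $1,\dots,r$
if and only if $F\in\mathcal{F}_r$.

For $T\subseteq\{1,\dots,r\}$, let $U_T$ be the set of members of $U$
whose depth is in $T$. By inclusion and exclusion, for every $\bx$:
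\begin{align}
  \sum_{S\in\mathcal{F}_r}g_{[S]}(\bx)
  =\sum_{T\subseteq\{1,\dots,r\}}(-1)^{r-|T|}g(\bx^{U_T})
  \le2^{r-1}\osc(g).
  \label{eq:alternating}
\end{align}
The inequality holds because exactly half of the signs are positive.

Next, sample the variables of $U$ in order, drawing $x_i$ from
$\mu_{S(i)}$ conditioned on $\bx_{S(i)\setminus\{i\}}$. The set
$S(i)\setminus\{i\}$ is empty or equals $S(j)$ for an earlier $j\in U$.
By induction and local consistency, $\bx_{S(i)}$ has the law
$\mu_{S(i)}$ for all $i\in U$. So the expectation of
Equation~\ref{eq:alternating} is
$\sum_{S\in\mathcal{F}_r}m_S\le2^{r-1}\osc(g)$. We average this bound
over the selection and apply Equation~\ref{eq:closed}:
\begin{align*}
  \sum_{|S|=r}\max\{m_S,0\}\le\tfrac12(6(D+1))^r\osc(g).
\end{align*}
The sum of the right-hand sides over $r\le s$ is at most
$(6(D+1))^s\osc(g)$. The claim follows from Equation~\ref{eq:moments}.

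(b) Color the variables greedily with $d^2+1$ colors so that distinct
variables within distance two have different colors. Let $W_t$ be the
set of variables of the first $t$ colors, and let
$e_t(\bx)=g(\bx^{W_t})-g(\bx^{W_{t-1}})$. Then
$g=g(\bx^0)+\sum_te_t$, and $e_t\le\osc(g)$ everywhere.

A summand contributes to $e_t$ only if its scope contains a variable $i$
of color $t$, and then the scope lies in $\Nb(\{i\})$. The neighborhoods
of the variables of color $t$ are disjoint. If we sample them
independently from $\mu$, the expectation of $e_t$ is $\pE[e_t]$. Hence
$\pE[e_t]\le\osc(g)$, and summing over $t$ proves the claim. \qed

\bigskip\noindent{\bf Proof of Proposition~\ref{prop:sqrt}:} For a
nonempty set $J$ of scope indices, let $S_J=\bigcap_{b\in J}S_b$. We
consider only the sets $J$ with $S_J\ne\emptyset$. Fix $\rho\in(0,1]$.
Every $J$ is \emph{active} with probability $\rho$, has a priority drawn
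uniformly from $[0,1]$, and has a sample $\by^J\sim\mu_{S_J}$. All these
choices are independent.

We define a random assignment $\bx^+$ as follows. The variable $i$ takes
the value $y_i^J$, where $J$ has the highest priority among the active
sets of odd size with $i\in S_J$. If there is no such set, it takes the
value $x_i^0$. The assignment $\bx^-$ is defined in the same way from
the sets of even size.

Fix $b$ with $S_b\ne\emptyset$. Let $\bz^1$ and $\bz^0$ be the versions
of $\bx^+$ in which $\{b\}$ is forced to be active and inactive,
respectively. Only the sets $J$ with $S_J\cap S_b\ne\emptyset$ affect
the variables in $S_b$. On these sets, with $\{b\}$ excluded, the map
$J\mapsto J'=J\mathbin{\triangle}\{b\}$ is an involution that reverses
parity. It satisfies:
\begin{align*}
  S_J\cap S_b=S_{J'}\cap S_b=S_{J\cup\{b\}}.
\end{align*}
By local consistency, the restrictions of $\by^J$ and $\by^{J'}$ to this
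set have the same law. Therefore, $\bz^0$ and $\bx^-$ have the same law
on $S_b$, and:
\begin{align}
  \E[g_b(\bx^+)]-\E[g_b(\bx^-)]
  =\rho\,\E\big[g_b(\bz^1)-g_b(\bz^0)\big].
  \label{eq:pairing}
\end{align}

A variable $i\in S_b$ lies in $S_J$ for at most $2^{\Delta-1}$ sets $J$
of odd size. With probability at least $1-2^{\Delta-1}\rho$, none of
them other than $\{b\}$ is active. In that case, $z_i^1=y_i^{\{b\}}$ and
$z_i^0=x_i^0$. Let $I_b=\sum_{i\in S_b}\osc_i(g_b)$. By changing one
variable at a time, we get:
\begin{align*}
  \E[g_b(\bz^1)]\ge\E_{\mu_{S_b}}[g_b]-2^{\Delta-1}\rho I_b,
  \qquad
  \E[g_b(\bz^0)]\le g_b(\bx^0)+2^{\Delta-1}\rho I_b.
\end{align*}
We substitute these bounds into Equation~\ref{eq:pairing} and sum over
$b$. Summands with empty scopes cancel on both sides, and so:
\begin{align*}
  \osc(g)\ge\E[g(\bx^+)]-\E[g(\bx^-)]
  \ge\rho\big(\pE[g]-\min g-2^\Delta\rho I\big).
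\end{align*}
Thus $\pE[g]-\min g\le\osc(g)/\rho+2^\Delta\rho I$. If $\osc(g)=0$, let
$\rho\to0$. Otherwise, take $\rho=\sqrt{\osc(g)/(2^\Delta I)}$, which is
at most one because $\osc(g)\le I$. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:independent}:} No term
is cut, so $\xi(\bw)=4\eps(\bw)+2hK(\bw)$. By
Propositions~\ref{prop:reduction} and~\ref{prop:linear}:
\begin{align*}
  \loc(g^\bw)-\max g^\bw\le(C-1)\osc(g^\bw)\le(C-1)\xi(\bw).
\end{align*}
Hence, Proposition~\ref{prop:reduction} yields the accuracy $C\xi(\bw)$
for every $\bw$. Neither $\what$ nor $u$ depends on $\bw$, so we may
take the infimum. The LP has at most $N$ groups with at most $s+1$
variables each, and every added neighborhood has at most $d+1$
variables. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:default}:} The function
(\ref{eq:default certificate}) is a certificate, since each $\loc_a$ is
polyhedral in $\bw$, dominates the maximum of its argument, and commutes
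with adding constants. Fix $\bw$ and omit it from the notation. By
Proposition~\ref{prop:reduction}, it suffices to prove
$\loc_a(G+H_a)\le\max g+(d^2+1)\osc(g)$ for every $a$.

Let the action $a^\ast$ and the grid state $\bz$ maximize $H_a(\bx)$
jointly, and let $H^\ast$ be the maximum. Let $\bx^\ast$ denote $\bx$
with the variables in $S_{a^\ast}$ reset to their values in $\bz$, and
define $G'(\bx)=G(\bx^\ast)$. Since $\max_aH_a(\bx^\ast)=H^\ast$, we
have $G'(\bx)=g(\bx^\ast)-H^\ast$. Therefore, $\osc(G')\le\osc(g)$.

Consider a family that is locally consistent on the scopes of $\loc_a$.
The function $G'$ is a sum over the same scopes as $G$, so
Proposition~\ref{prop:linear}(b) gives:
\begin{align*}
  \pE[G']\le\min G'+(d^2+1)\osc(g).
\end{align*}
The remainder $G+H_a-G'$ is at most $\max g-\min G'$ everywhere. It
depends only on $S_a\cup\Nb(S_{a^\ast})$, which is a single scope.
Therefore, $\pE[G+H_a-G']\le\max g-\min G'$. Adding the two bounds
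proves the claim.

For the size of the LP, note that each of the $|\mathcal{A}|$ local
bounds has $n+|\mathcal{A}|$ scopes with at most $s(d+2)$ variables.
\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:coupled}:} Every term
belongs to one group, so every state variable belongs to at most
$\Delta$ scopes $S_b$. For any $\ba_b$, changing $x_i$ changes
$\phi_b^\bw$ by at most the sum of $\osc(\tau_c^\bw)$ over the terms of
the group that contain $X_i$. The same bound holds for the maximum
$g_b^\bw$. Since every term has at most $k$ variables,
$I\le k\Lambda(\bw)$. Propositions~\ref{prop:reduction}
and~\ref{prop:sqrt} now give:
\begin{align*}
  \loc(g^\bw)-\max g^\bw\le2\sqrt{2^\Delta k\,\Lambda(\bw)\,\xi(\bw)},
\end{align*}
and the claim follows from Proposition~\ref{prop:reduction}. \qed

\bigskip\noindent{\bf Proof of Corollary~\ref{cor:planar}:} We use the
following separator theorem (Lipton \& Tarjan, 1980; Alon et al., 1990).
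Given $\beta\in(0,1)$ and a graph that excludes a fixed minor, one can
delete in polynomial time at most a fraction $\beta$ of the vertices so
that every remaining component has $O(\beta^{-2})$ vertices.

Apply it to the coordination graph with $\beta=\delta^2/(k\Delta)$. The
blocks are the components and the individual deleted vertices. The
action variables of a term form a clique, so every cut term contains a
deleted vertex. Since $|\mathbf{A}|\le kN$, at most
$\Delta\beta kN=\delta^2N$ terms are cut. Hence
$\xi(\bw)\le N(4\zeta+\delta^2\lambda)$ and $\Lambda(\bw)\le N\lambda$,
and Theorem~\ref{thm:coupled} gives the accuracy. Every group has
$O(k\Delta\beta^{-2})=O(\delta^{-4})$ variables, which gives the size.
\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:lower}:} We use two
known hardness results. First, there is $c_0>0$ such that, for every
sufficiently large $d$, the independence number of graphs of maximum
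degree $d$ cannot be approximated within the factor $c_0d/\log^4d$ in
polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Chan, 2016). Second,
there is $\beta\in(0,1)$ such that the following problem is NP-hard
(Papadimitriou \& Yannakakis, 1991; Arora et al., 1998). Given a 3-CNF
formula with $m$ clauses and a bounded number of occurrences of each
variable, decide whether it is satisfiable or every assignment violates
at least $\beta m$ clauses.

In all our reductions, the next state is uniform regardless of
$(\bx,\ba)$, and $\psi$ is uniform. Let $r(\bx)=\max_\ba R(\bx,\ba)$.
Then $V^\ast=r+\gamma\E_\psi[r]/(1-\gamma)$, and so
$\eps^\ast=\osc(r)/2$. The weight $w_0$ is feasible if and only if
$(1-\gamma)w_0\ge\max r$, and its error is then
$w_0-\E_\psi[r]/(1-\gamma)$. Consequently, a solver that achieves $\eta$
yields a number $Y=(1-\gamma)w_0$ with:
\begin{align}
  \max r\le Y\le\max r+\eta.
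  \label{eq:estimate}
\end{align}
The left inequality holds on every input, by feasibility.

(a) Take a graph of maximum degree $\lfloor d/2\rfloor$ with
independence number $\alpha$. Let the reward be the function $g$ of
Example~\ref{ex:orientation}, with no action variables. The state
network has degree at most $d$, $\max r=\alpha$, and
$\eps^\ast\le\alpha$. By Equation~\ref{eq:estimate}, $Y$ approximates
$\alpha$ within the factor $1+cd/\log^4d$. This is impossible for a
small $c$ and large $d$.

(b) Take a graph with $m$ vertices, maximum degree $d$, and independence
number $\alpha$. We keep the state variables of
Example~\ref{ex:orientation}. A vertex $v$ with the edges
$e_1,\dots,e_l$ receives binary action variables
$a_{v,0},\dots,a_{v,d}$ and the reward:
\begin{align}
  a_{v,0}-\sum_{j=1}^d\mathbf{1}[a_{v,j}\ne a_{v,j-1}]
  -\sum_{j=1}^la_{v,j}\mathbf{1}[x_{e_j}\ne v].
  \label{eq:gadget}
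\end{align}
This reward is zero if all these actions are zero. It is positive only
if all of them are one and all edges have the value $v$, and then it is
one. So its maximum over the actions is $g_v(\bx)$. Again
$\max r=\alpha$ and $\eps^\ast\le\alpha$. The coordination graph is a
union of disjoint paths, $k=2$, and every variable occurs in at most
three terms.

We have $dm\le N\le4dm$ and $m/(2d)\le\alpha\le m$. Thus $t=\alpha/N$
lies in $[1/(8d^2),1/d]$. For $\delta=d^{-2}$,
Equation~\ref{eq:estimate} yields:
\begin{align*}
  1\le\frac{Y}{\alpha}\le1+\frac{\omega(t)+\delta}{t}
  \le9+o\!\left(\frac{d}{\log^4d}\right),
\end{align*}
uniformly over the graphs as $d\to\infty$. This is impossible for a
sufficiently large fixed $d$.

(c) Take a formula as above, and let its variables be the state
variables. We use one copy of the reward (\ref{eq:gadget}) with $d=l=m$,
and replace $\mathbf{1}[x_{e_j}\ne v]$ by the indicator that the $j$-th
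clause is violated. Then $r$ is the indicator of satisfying assignments.
If the formula is unsatisfiable, $\eps^\ast=0$ and $Y\le1/2$. Otherwise,
$Y\ge1$.

(d) Take the same formula and a graph of bounded degree on its clauses,
in which at least $\min\{|T|,m-|T|\}$ edges leave every set $T$. Such
expanders can be constructed in polynomial time. With one binary action
variable per clause, let:
\begin{align*}
  R(\bx,\ba)=\sum_ja_j\big(\beta-
  \mathbf{1}[\text{clause $j$ is violated}]\big)
  -\sum_{\text{edges }jj'}\mathbf{1}[a_j\ne a_{j'}].
\end{align*}
For a fixed $\bx$, maximizing $R$ is a minimum cut problem. If the
formula is satisfiable, then $Y\ge\max r\ge\beta m$.

Suppose that every assignment violates at least $\beta m$ clauses, and
let $T=\{j:a_j=1\}$. If $|T|\le m/2$, then $R\le\beta|T|-|T|\le0$.
Otherwise, $T$ contains at least $\beta m-(m-|T|)$ violated clauses and
at least $m-|T|$ edges leave it, so $R\le0$ again. The zero action has
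zero reward. Hence $r\equiv0$, $\eps^\ast=0$, and $Y\le cN$. Since
$N=O(m)$, the two cases are distinguished if $c$ is small. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:horizon}:} Unless
$\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds
the satisfying assignment $\by$ of a 3-CNF formula that is promised to
have exactly one (Valiant \& Vazirani, 1986). We may assume that every
variable occurs in at least one and at most three clauses. Indeed,
replacing its occurrences by copies that are linked by a cycle of
implications preserves uniqueness.

The state is an assignment $\bx$ to the $n$ variables. For the $j$-th
clause, with the variables $S_j$, the action $\ba_j$ is an assignment to
$S_j$ that satisfies the clause. The cost, or negative reward, of a step
is $\sum_j\dist(\bx_{S_j},\ba_j)$, where $\dist$ is the Hamming
distance. The variable $X_i'$ copies its value from $\ba_j$ for a
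uniformly random clause $j$ that contains it. The basis is
$1,x_1,\dots,x_n$. The backprojection of $x_i$ is a sum of functions of
single action variables. So the actions are independent, $q\le7$,
$s\le3$, and the state network has degree at most 6.

First, we bound $\eps^\ast$. The function
$L(\bx)=\sum_j\dist(\bx_{S_j},\by_{S_j})$ lies in the span of the basis
and is at most $M=3n$. Always playing $\ba_j=\by_{S_j}$ costs $L(\bx)$
in total. Hence the optimal cost $J=-V^\ast(\bx)$ satisfies
$J\le L(\bx)\le M$.

Under an optimal policy started at $\bx$, let $c_t$ and $L_t$ be the
expected cost and the expected value of $L$ at time $t$. Given an
action, the expectation of $L$ in the next state is
$\sum_j\dist(\ba_j,\by_{S_j})$. The triangle inequality therefore gives
$c_t\ge L_t-L_{t+1}$. Moreover, every state other than $\by$ violates a
clause and costs at least one, so $L_t\le Mc_t$. For $\gamma\ge1/2$:
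\begin{align*}
  J\ge\sum_{t\ge0}\gamma^t(L_t-L_{t+1})
  =L(\bx)-\frac{1-\gamma}{\gamma}\sum_{t\ge1}\gamma^tL_t
  \ge L(\bx)-2(1-\gamma)MJ.
\end{align*}
It follows that $\eps^\ast\le2(1-\gamma)M^2$.

Now let $\gamma=1-1/T$ for an integer $T\ge2$. A policy with the stated
guarantee has an expected discounted cost of at most
$M+2p(n)M^2T^{1-\kappa}$. This is at most $T/10$ for some $T$ that is
polynomial in $n$. A trajectory that avoids $\by$ during its first $T$
steps has a discounted cost of at least $T(1-\gamma^T)\ge T/2$. By
Markov's inequality, a simulation of the policy for $T$ steps visits
$\by$ with probability at least $4/5$. Thus $\mathrm{NP}=\mathrm{RP}$.
\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramsky, S., \& Brandenburger, A. (2011). The sheaf-theoretic structure
of non-locality and contextuality. \emph{New Journal of Physics}, 13.

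Alon, N., Seymour, P., \& Thomas, R. (1990). A separator theorem for
graphs with an excluded minor and its applications. In \emph{STOC}.

Arora, S., Lund, C., Motwani, R., Sudan, M., \& Szegedy, M. (1998).
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3).

Barak, B., Moitra, A., O'Donnell, R., Raghavendra, P., Regev, O.,
Steurer, D., Trevisan, L., Vijayaraghavan, A., Witmer, D., \& Wright, J.
(2015). Beating the random assignment on constraint satisfaction
problems of bounded degree. In \emph{APPROX}.

Boutilier, C., Dearden, R., \& Goldszmidt, M. (1995). Exploiting
structure in policy construction. In \emph{IJCAI}.

Chan, S. O. (2016). Approximation resistance from pairwise-independent
subgroups. \emph{Journal of the ACM}, 63(3).

de Farias, D. P., \& Van Roy, B. (2003). The linear programming approach
to approximate dynamic programming. \emph{Operations Research}, 51(6).

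de Farias, D. P., \& Van Roy, B. (2004). On constraint sampling in the
linear programming approach to approximate dynamic programming.
\emph{Mathematics of Operations Research}, 29(3).

Deng, Z., Devic, S., \& Juba, B. (2022). Polynomial time reinforcement
learning in factored state MDPs with linear value functions. In
\emph{AISTATS}.

Forsell, N., \& Sabbadin, R. (2006). Approximate linear-programming
algorithms for graph-based Markov decision processes. In \emph{ECAI}.

Guestrin, C. (2003). \emph{Planning Under Uncertainty in Complex
Structured Environments}. Ph.D. thesis, Stanford University.

Guestrin, C., Koller, D., \& Parr, R. (2002). Multiagent planning with
factored MDPs. In \emph{NIPS 14}.

Guestrin, C., Koller, D., Parr, R., \& Venkataraman, S. (2003).
Efficient solution algorithms for factored MDPs. \emph{Journal of
Artificial Intelligence Research}, 19, 399--468.

H{\aa}stad, J. (2000). On bounded occurrence constraint satisfaction.
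\emph{Information Processing Letters}, 74.

Kane, D., Liu, S., Lovett, S., \& Mahajan, G. (2022).
Computational-statistical gaps in reinforcement learning. In
\emph{COLT}.

Kikuchi, R. (1951). A theory of cooperative phenomena. \emph{Physical
Review}, 81(6).

Koller, D., \& Parr, R. (2000). Policy iteration for factored MDPs. In
\emph{UAI}.

Kveton, B., \& Hauskrecht, M. (2008). Partitioned linear programming
approximations for MDPs. In \emph{UAI}, 341--348.

Kveton, B., Hauskrecht, M., \& Guestrin, C. (2006). Solving factored
MDPs with hybrid state and action variables. \emph{Journal of Artificial
Intelligence Research}, 27, 153--201.

Lakshminarayanan, C., Bhatnagar, S., \& Szepesv\'ari, C. (2018). A
linearly relaxed approximate linear program for Markov decision
processes. \emph{IEEE Transactions on Automatic Control}, 63(4).

Lipton, R. J., \& Tarjan, R. E. (1980). Applications of a planar
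separator theorem. \emph{SIAM Journal on Computing}, 9(3).

Papadimitriou, C. H., \& Yannakakis, M. (1991). Optimization,
approximation, and complexity classes. \emph{Journal of Computer and
System Sciences}, 43(3).

Schuurmans, D., \& Patrascu, R. (2002). Direct value-approximation for
factored MDPs. In \emph{NIPS 14}.

Schweitzer, P., \& Seidmann, A. (1985). Generalized polynomial
approximations in Markovian decision processes. \emph{Journal of
Mathematical Analysis and Applications}, 110, 568--582.

Shariff, R., \& Szepesv\'ari, C. (2020). Efficient planning in large
MDPs with weak linear function approximation. In \emph{NeurIPS}.

Szita, I., \& L\H{o}rincz, A. (2008). Factored value iteration
converges. arXiv:0801.2069.

Valiant, L. G., \& Vazirani, V. V. (1986). NP is as easy as detecting
unique solutions. \emph{Theoretical Computer Science}, 47.

Wainwright, M. J., \& Jordan, M. I. (2008). Graphical models,
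exponential families, and variational inference. \emph{Foundations and
Trends in Machine Learning}, 1.

\endgroup
\end{document}
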